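\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\title{Self-Synchronizing Sensor Networks with Time-Varying Propagation
Delays and Nonreciprocal Channels: A Necessary and Sufficient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study linearly coupled integrators that are driven by local
measurements and seek a consensus on their state derivatives. For constant
channels and delays, Scutari, Barbarossa and Pescosolido showed that this
consensus is reached exactly when the directed graph is quasi-strongly
connected. We extend their theorem to networks that change in time. The channel
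gains are arbitrary bounded nonnegative measurable functions, with no
assumption of balance or uniform connectivity. The delays are measurable and
may be unbounded, provided that the emission times of the received signals tend
to infinity and the product of gain and delay vanishes uniformly for long
delays. We give an explicit necessary and sufficient condition for
synchronization from all measurements and initial conditions, and we identify
the consensus value. For gains decaying as powers of time, the condition is an
inequality between two minimum spanning forests. We also find all the vanishing
coupling gains with which a fixed quasi-strongly connected network removes the
bias of bounded time-varying delays in a single run.
\end{abstract}

\section{Introduction and Motivations}

A sensor network without a fusion center has to form its decision statistic
through local exchanges. In the scheme of Scutari, Barbarossa and Pescosolido
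\cite{SBP,SBPJ}, each node runs an integrator driven by its own measurement and
by the delayed states of its neighbors, and reads the statistic from the slope
of its state. Their main theorem says that, for constant gains and delays, the
slopes converge to a common value if and only if the directed graph (digraph)
of the network is quasi-strongly connected. It also gives this value in closed
form. A closely related model had been analyzed for clock networks by Gersho
and Karafin \cite{GK}. Later works treat multipath channels \cite{SB},
distributed delays \cite{Atay} and strongly coupled nonlinear agents
\cite{JLS}, again for time-invariant links.

Time-varying links have mainly been studied for consensus on the \emph{state}.
Uniform connectivity over time windows is sufficient for that purpose
\cite{Moreau}, and it can be relaxed for cut-balanced weights \cite{HT}. Shi
and Johansson \cite{SJ} characterized robustness against bounded disturbances,
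and Proskurnikov and Calafiore \cite{PC} obtained very general consensus and
robustness criteria under bounded time-varying delays. If the measurements are
regarded as disturbances, these results bound the state differences in a
uniformly connected network. They also handle vanishing perturbations of a
synchronized trajectory in such a network. They do not determine when the
slopes converge. The question is hardest when some links fade away, because the
state differences then grow without bound and multiply every fluctuation of the
other links.

One would like a single test on the gains and delays that decides
synchronization without any prior hypothesis on the topology. To our knowledge
none is available. We provide one for bounded nonnegative gains and for a class
of delays, specified by condition \textbf{a2} below, that contains all bounded
measurable delays. The contributions are these: i) we give a necessary and
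sufficient condition for global synchronization, which reduces to the theorem
of \cite{SBP} for constant coefficients; ii) we show that the consensus is
always the limit of the formula of \cite{SBP}, evaluated on the current
coefficients; iii) we put the condition in elementary form for well connected
networks, for a vanishing common gain, and for gains decaying as powers of
time.

The proof adapts several known ideas. Coefficients are frozen as in the theory
of nonautonomous parabolic equations of Acquistapace and Terreni \cite{AT}, and
our condition resembles their hypothesis. Derivatives are estimated by
rescaling and a Liouville property, as in \cite{Simon}. The rescaled limit is
an aggregated Markov chain of the kind studied in \cite{CWSC}, and we identify
its dynamics with the perturbed test functions of Evans \cite{Evans}.

\section{Reaching Consensus over Time-Varying Channels}

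\subsection{The Statistic to Be Computed}

There are $N\ge2$ nodes. Node $i$ converts its measurement into a real number
$g_i$ and holds a weight $c_i>0$. The goal is a weighted mean of the $g_i$,
from which linear maximum likelihood estimates and several decision tests can
be obtained \cite{SBP}. We write $g=(g_1,\dots,g_N)^T$.

\subsection{How the Nodes Interact}

We consider the system of \cite{SBP} with gains and delays that depend on time:
\begin{equation}\label{sys}
\dot x_i(t)=g_i+\frac{K}{c_i}\sum_{j\ne i}a_{ij}(t)
\bigl(x_j(t-\tau_{ij}(t))-x_i(t)\bigr),\qquad t\ge0,\quad i=1,\dots,N.
\end{equation}
Put $b_{ij}(t)=Ka_{ij}(t)/c_i$. Our assumptions are the following.
\begin{itemize}
\item[\textbf{a1})] $K$ and the $c_i$ are positive. The gains $a_{ij}(t)$ are
nonnegative, measurable and bounded.
\item[\textbf{a2})] The delays are nonnegative and measurable,
$t-\tau_{ij}(t)\ge-\tau_0$ for some $\tau_0\ge0$, $t-\tau_{ij}(t)\to\infty$, and
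\begin{equation}\label{tail}
\chi(H):=\sup\{b_{ij}(t)\tau_{ij}(t):\ i\ne j,\ t\ge0,\ \tau_{ij}(t)>H\}
\longrightarrow0\quad\text{as }H\to\infty,
\end{equation}
where the supremum of the empty set is $0$.
\item[\textbf{a3})] The initial conditions are continuous on $[-\tau_0,0]$.
\end{itemize}
Bounded measurable delays always satisfy \textbf{a2}. Condition \eqref{tail}
also holds for nodes that move arbitrarily far apart, if
$\tau_{ij}=O(1+d_{ij})$ and $a_{ij}=O((1+d_{ij})^{-\eta/2})$ at distance
$d_{ij}$, with a path loss exponent $\eta>2$.

Under \textbf{a1}--\textbf{a3}, the integral form of \eqref{sys} has a unique
solution, which is locally Lipschitz for $t\ge0$. For every $t$, the symbol
$\dot x_i(t)$ stands for the right-hand side of \eqref{sys}.

\subsection{Self-Synchronization}

\begin{definition}\label{def}
System \eqref{sys} \emph{globally synchronizes} if for every $g\in\R^N$ there
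is a number $\omega^\star$ such that $\dot x_i(t)\to\omega^\star$ as
$t\to\infty$, for all $i$ and all initial conditions.
\end{definition}

This is the notion used in \cite{SBP}, with the quantifier on the measurements
made explicit. It is needed for a necessity statement, since even isolated
nodes have equal slopes when all the $g_i$ coincide.

\section{Necessary and Sufficient Conditions for Self-Synchronization}

Let $\mathscr G(t)$ be the digraph with an edge from $j$ to $i$ whenever
$a_{ij}(t)>0$. A digraph is \emph{quasi-strongly connected} (QSC) if some node
reaches all the others along directed paths. A \emph{spanning forest with $k$
trees} is an acyclic set of edges in which $k$ nodes have no incoming edge and
every other node has exactly one. A \emph{Laplacian} is a square matrix with
zero row sums and nonpositive off-diagonal entries. We denote by $\one$ the
vector of ones, by $e_k$ the coordinate vectors, and by $\|\cdot\|$ the maximum
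norm and the matrix norm that it induces.

Define the Laplacian $L(t)$, the vector $m(t)$ and the matrix $M(t)$ by
\[
(L(t)\xi)_i=\sum_{j\ne i}b_{ij}(t)(\xi_i-\xi_j),\qquad
m_i(t)=1+\sum_{j\ne i}b_{ij}(t)\tau_{ij}(t),\qquad
M(t)=L(t)+m(t)e_1^T .
\]
If the coefficients of \eqref{sys} are frozen at time $s$, then
$x(t)=\xi+\xi_1t\one$ is a solution exactly when $M(s)\xi=g$. The matrix $M(s)$
is invertible if and only if $\mathscr G(s)$ is QSC (see Appendix A). In that
case we set, for $t\ge s$,
\begin{equation}\label{Delta}
\Delta(t,s)=\Bigl\|\bigl(I+(t-s)L(t)\bigr)^{-1}
\bigl(M(t)M(s)^{-1}-I\bigr)\Bigr\| .
\end{equation}
Our main result is the next theorem, proved in Appendix B.

\begin{theorem}\label{main}
Under \textbf{a1}--\textbf{a3}, the following statements are equivalent.
\begin{enumerate}
\item[(a)] System \eqref{sys} globally synchronizes.
\item[(b)] The digraph $\mathscr G(t)$ is QSC for all large $t$, and
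\begin{equation}\label{crit}
\lim_{s\to\infty}\ \sup_{t\ge s}\ \Delta(t,s)=0 .
\end{equation}
\item[(c)] There is a matrix function $Z(t)$, defined for large $t$, that has a
constant first row, is a primitive of a bounded measurable function
$\dot Z(t)\to0$, and satisfies $M(t)Z(t)\to I$.
\end{enumerate}
When they hold, the synchronized state is
\begin{equation}\label{value}
\omega^\star=\lim_{t\to\infty}
\frac{\sum_i\gamma_i(t)c_ig_i}
{\sum_i\gamma_i(t)c_i+K\sum_i\sum_{j\ne i}\gamma_i(t)a_{ij}(t)\tau_{ij}(t)},
\end{equation}
where $\gamma(t)\ne0$ is a nonnegative left null vector of the Laplacian with
weights $a_{ij}(t)$.
\end{theorem}

For constant coefficients $\Delta$ vanishes identically, and we recover
\cite[Theorem 1]{SBP}. The corollary below, proved in Appendix C, evaluates the
condition for three kinds of time variation. We call a function $f$
\emph{slowly oscillating} if $\sup_{0\le h\le1}|f(t+h)-f(t)|\to0$ as
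$t\to\infty$.

\begin{corollary}\label{cor}
Assume \textbf{a1}--\textbf{a3}.
\begin{enumerate}
\item Suppose that, for some $a_0>0$ and all large $t$, the edges with
$a_{ij}(t)\ge a_0$ form a QSC digraph. The system globally synchronizes if and
only if every gain $a_{ij}(t)$ and every sum $\sum_ja_{ij}(t)\tau_{ij}(t)$ is
slowly oscillating and the limit in \eqref{value} exists for every $g$.

\item Let $a_{ij}(t)=\alpha(t)\bar a_{ij}$, where the $\bar a_{ij}$ define a
QSC digraph and $0<\alpha(t)\to0$. Whatever the delays are, the system globally
synchronizes if and only if
\begin{equation}\label{neglect}
\lim_{s\to\infty}\ \sup_{t\ge s}\
\frac{|1/\alpha(t)-1/\alpha(s)|}{1/\alpha(t)+t-s}=0 .
\end{equation}
In this case $\gamma$ can be taken constant, and
$\omega^\star=\sum_i\gamma_ic_ig_i/\sum_i\gamma_ic_i$.

\item Let $a_{ij}(t)=\bar a_{ij}(1+t)^{-p_{ij}}$ and
$\tau_{ij}(t)=\bar\tau_{ij}(1+t)^{q_{ij}}$, where the $\bar a_{ij}$ define a
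QSC digraph, $p_{ij}\ge0$, and either $q_{ij}=0$ or
$0<q_{ij}<\min\{1,p_{ij}\}$. Let $\Theta_k$ be the least sum of the exponents
$p_{ij}$ over the edges of a spanning forest with $k$ trees. The system
globally synchronizes if and only if
\begin{equation}\label{forest}
\Theta_1-\Theta_2<1 .
\end{equation}
\end{enumerate}
\end{corollary}

\noindent\textbf{Remark 1: Meaning of the condition.}
Take the synchronized trajectory of the network frozen at time $s$ and insert
it in the network frozen at time $t$. The residual is $(M(t)M(s)^{-1}-I)g$. The
stochastic matrix $(I+(t-s)L(t))^{-1}$ averages this residual over the nodes
that can be heard, directly or through relays, within a time of order $t-s$.
Condition \eqref{crit} asks this average to vanish. It involves only the
coefficients at two instants, and no solution of a differential equation.
\smallskip

\noindent\textbf{Remark 2: Effect of the topology.}
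The connectivity required here differs from the uniform connectivity of
\cite{Moreau,SJ} in two ways. The digraph must be QSC at every late instant, so
connectivity of a union over time is not enough. On the other hand, the links
may vanish at several different rates, with no balance between opposite
directions. The exponent $\Theta_1-\Theta_2$ is familiar from Markov chains
with rare transitions \cite[Ch.~6]{FW}, \cite{Tsitsiklis}, where it measures
the relaxation time. Example 2 shows that orders of magnitude alone do not
decide synchronization.\smallskip

\noindent\textbf{Remark 3: Removal of the delay bias.}
In \cite{SBP} the delay term of \eqref{value} is canceled by a second run with
$g=\one$. By part 1 of Corollary \ref{cor}, a persistent jitter on a single
link of a network with constant gains destroys global synchronization. Part 2
offers a remedy. If $K$ is replaced by $K(1+t)^{-p}$ with $0<p<1$, one run
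converges to the delay-free value under all bounded measurable delays. For
$p\ge1$ this fails. Decreasing gains are a standard device against noise in
state consensus \cite{LZ}. Condition \eqref{neglect} is a form of the classical
requirement that $1/\alpha$ be self-neglecting, and the case of two nodes
joined by one link without delay belongs to that theory
\cite[Secs.~2.11 and 3.10]{BGT}.

\section{Examples and Conclusions}

In the examples, $K=c_i=1$ and the gains that are not listed are zero.
\smallskip

\noindent\textbf{Example 1: Additional links can destroy synchronization.}
Take five nodes with constant delays, $a_{21}=a_{32}=1$ and
$a_{43}=a_{54}=(1+t)^{-p}$. Then $\Theta_1=2p$ and $\Theta_2=p$, so the chain
synchronizes exactly when $p<1$. Now add the reverse links
$a_{12}=a_{23}=(1+t)^{-p}$ and $a_{34}=a_{45}=1$. The digraph becomes strongly
connected, with $\Theta_1=2p$ and $\Theta_2=0$, and it synchronizes exactly
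when $p<1/2$. Such a loss cannot occur with constant gains, because adding
edges preserves the QSC property.\smallskip

\noindent\textbf{Example 2: A vanishing ripple can destroy synchronization.}
Take three nodes without delays, $a_{21}=(1+t)^{-1/2}$ and $a_{31}=a_{32}=1$.
This network synchronizes by \eqref{forest}. Replace $a_{32}$ by
$1+\frac12(1+t)^{-1/2}\sin t$. For $s=2\pi n$, $t=s+\pi/2$ and
$\xi=\sqrt{1+s}\,(0,1,\frac12)^T$ we have $M(s)\xi=e_2$, while the third entry
of $M(t)\xi$ tends to $-1/4$. Since $I+(t-s)L(t)$ stays bounded, \eqref{crit}
fails. Yet the ratio of each gain to its former value tends to one.\smallskip

\noindent\textbf{Example 3: Rapidly varying and unbounded delays.}
In a constant QSC network, let node 3 hear nodes 1 and 2 with equal gains.
Change the corresponding delays to $1+\sin t^2$ and $1-\sin t^2$. Their sum is
constant, so the system still synchronizes. Next, consider a QSC network whose
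distances all grow as $(1+t)^q$, $0<q<1$, with delays proportional to distance
and gains proportional to distance to the power $-\eta/2$, $\eta>2$. By
\eqref{forest}, it synchronizes exactly when $q<2/\eta$.\smallskip

In summary, under \textbf{a1}--\textbf{a3} both parts of the theorem of
\cite{SBP}, the exact condition and the expression of the consensus, extend to
time-varying networks. We have not treated unbounded delays that violate
\eqref{tail}, such as those of a network dispersing with $\eta=2$.

\appendix
\section{Preliminary Results}

We use four standard facts. In the first three, $L$ is a Laplacian of order
$N$.
\begin{itemize}
\item[F1.] For $h\ge0$, the matrices $e^{-hL}$ and $(I+hL)^{-1}$ are
stochastic. Hence the eigenvalue $0$ is semisimple and
$\|hL(I+hL)^{-1}\|\le2$.

\item[F2.] Call a strongly connected component a \emph{root} if no edge enters
it from outside. If $\mathscr C_1,\dots,\mathscr C_R$ are the roots, then
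$\ker L$ has a basis of nonnegative vectors $\psi^1,\dots,\psi^R$ with sum
$\one$, such that $\psi^k=1$ on $\mathscr C_k$, and $\psi^k_i>0$ exactly when
$\mathscr C_k$ reaches $i$. These are the absorption probabilities of the
Markov chain generated by $-L$. The digraph is QSC exactly when $R=1$.

\item[F3.] Every eigenvalue of $L$ satisfies
$\operatorname{Re}\lambda\ge|\lambda|\sin(\pi/N)$. This is the
Dmitriev--Dynkin bound \cite{DD}; see also \cite{AC}.

\item[F4.] (Maximum principle.) Let $\mathcal I$ be a set of nodes. Suppose that
$\dot d_i(s)\le\sum_jb_{ij}(s)(d_j(s-\tau_{ij}(s))-d_i(s))$ a.e.\ on
$[s_0,s_1]$ for $i\in\mathcal I$, with bounded nonnegative weights and delays
at most $H$. If $d_j\le B$ on $[s_0-H,s_0]$ for all $j$, and on $[s_0,s_1]$ for
$j\notin\mathcal I$, then $d\le B\one$ on $[s_0,s_1]$. This follows from
Gronwall's inequality for the running maximum of $\max_i(d_i-B)^+$. In
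particular, a forcing term of norm at most $\epsilon$ changes a solution by at
most $\epsilon T$ in time $T$.
\end{itemize}

By \textbf{a1} and \eqref{tail}, there is a constant $\bar m$ with
$1\le m_i(t)\le\bar m$. Fix $t$ and drop it from the notation. We have
\begin{equation}\label{ML}
M\one=m,\qquad M(\xi-\xi_1\one)=L\xi\quad\text{for all }\xi .
\end{equation}
If $M$ is invertible, then $L$ has rank $N-1$ and the digraph is QSC.
Conversely, let the digraph be QSC, and let $\pi$ be the probability vector
with $\pi^TL=0$, so that $\pi_i$ is proportional to $\gamma_ic_i$. The equation
$M\xi=g$ gives $\xi_1=\pi^Tg/\pi^Tm$. For $g=0$ we get $\xi_1=0$ and $L\xi=0$,
hence $\xi=0$. Thus $M$ is invertible, and its inverse has first row
\begin{equation}\label{w}
w^T:=e_1^TM^{-1}=\pi^T/(\pi^Tm).
\end{equation}
The entries of $w$ are nonnegative with sum at most $1$, we have $w^TL=0$, and
$w(t)^Tg$ is the quotient in \eqref{value}.

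The first lemma gives bounds that do not depend on the weights. Put
$\varrho=\frac12\sin(\pi/N)$. For a Laplacian $L$, let $\Omega$ be the union of
the discs $|\mu-\lambda|\le\varrho|\lambda|$ around its nonzero eigenvalues. By
F3, on the disc of $\lambda$ we have
$\operatorname{Re}\mu\ge\varrho|\lambda|$ and
$|\lambda|/2\le|\mu|\le3|\lambda|/2$. For $\varphi$ holomorphic near $\Omega$,
let $\varphi(L)$ be the usual matrix function, with $\varphi$ set to zero near
the origin.

\begin{lemma}\label{calc}
There is a constant $C_N$, depending only on $N$, such that
$\|\varphi(L)\|\le C_N\max_\Omega|\varphi|$ and
\begin{equation}\label{kernel}
\sup_{h>0}h\|Le^{-hL}\|\le C_N,\qquad
\int_0^\infty\bigl(\|Le^{-hL}\|+h\|L^2e^{-hL}\|\bigr)\,dh\le C_N .
\end{equation}
If the digraph is QSC and $\lambda_*$ is the least modulus of a nonzero
eigenvalue, then
\begin{equation}\label{Minv}
1/(2\lambda_*)\le\|M^{-1}\|\le1+C_N\bar m/\lambda_* .
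\end{equation}
\end{lemma}

\begin{proof}
Let $\mu\in\partial\Omega$. Every eigenvalue, including $0$, satisfies
$|\mu-\lambda|\ge\varrho|\lambda|$, and hence
$|\mu|+|\lambda|\le(1+2/\varrho)|\mu-\lambda|$. The matrix
$Q=(\mu I-L)(|\mu|I+L)^{-1}$ therefore has $|\det Q|\ge(1+2/\varrho)^{-N}$, and
$\|Q\|\le3$ by F1. Cramer's rule bounds $\|Q^{-1}\|$ in terms of $N$, so
$\|(\mu I-L)^{-1}\|\le C/|\mu|$. Since
$\int_{\partial\Omega}|d\mu|/|\mu|\le2\pi N$, Cauchy's formula gives the first
claim. In particular,
$\|L^ke^{-hL}\|\le C\sum_{\lambda\ne0}|\lambda|^ke^{-\varrho h|\lambda|}$ for
$k=1,2$, which gives \eqref{kernel}.

Let $L\xi=\lambda\xi$ with $\lambda\ne0$ and $\xi\ne0$, and put
$\xi'=\xi-\xi_1\one$. From $\pi^T\xi=0$ we get $\|\xi\|\le2\|\xi'\|$, and
\eqref{ML} gives $\xi'=\lambda M^{-1}\xi$. This proves the lower bound in
\eqref{Minv}. For the upper bound, note that $g-mw^Tg$ lies in the range of
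$L$. With $\varphi(\mu)=1/\mu$ and $u=\varphi(L)(g-mw^Tg)$, we have
$M^{-1}g=u-u_1\one+(w^Tg)\one$. The first claim completes the proof, after
enlarging $C_N$.
\end{proof}

The second lemma is a version of the usual contraction argument for consensus
\cite{Moreau,PC}, for a fixed digraph that may have several roots.

\begin{lemma}\label{contr}
Fix a Laplacian $\bar L$ with weights $\bar b_{ij}$, and numbers $H\ge0$ and
$\theta_0\in(0,1]$. There are $C,\beta_0>0$ with the following property. Let
\begin{equation}\label{frozen}
\dot\zeta_i(t)=\theta_i(t)\sum_j\bar b_{ij}
\bigl(\zeta_j(t-\tau_{ij}(t))-\zeta_i(t)\bigr)\quad\text{a.e.\ on }[0,T],
\end{equation}
with measurable $\theta_i(t)\in[\theta_0,1]$ and $\tau_{ij}(t)\in[0,H]$. Then
$D(t)=\min_{\xi\in\ker\bar L}\max_{t-H\le s\le t}\|\zeta(s)-\xi\|$ satisfies
$D(T)\le Ce^{-\beta_0T}D(0)$.
\end{lemma}

\begin{proof}
Vectors in $\ker\bar L$ are constant solutions, so $D$ is nonincreasing by F4.
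Let $N$ be the order of $\bar L$, $\bar d=\max_i\sum_j\bar b_{ij}$ and
$T_1=N(H+1)$. Consider a nonnegative solution $u$ with $u_r(0)\ge1$. Then
$u_r\ge e^{-\bar dT_1}$ on $[0,T_1]$. If $u_j\ge\kappa'$ on $[l(H+1),T_1]$, the
inequality $\dot u_i\ge-\bar du_i+\theta_0\bar b_{ij}u_j(t-\tau_{ij})$ gives
$u_i\ge e^{-\bar d}\theta_0\bar b_{ij}\kappa'$ on $[(l+1)(H+1),T_1]$. By
induction along paths, $u_i\ge\kappa$ on $[T_1-H,T_1]$ at every node reached by
$r$, where $\kappa\in(0,1)$ depends only on $\bar L$, $H$ and $\theta_0$.

If $D(0)>0$, subtract a kernel vector and rescale so that
$\max_{[-H,0]}\|\zeta\|=D(0)=1$. Choose a node $r_k$ in each root. Let
$\varepsilon_k=1$ if $\zeta_{r_k}(0)\ge0$ and $\varepsilon_k=-1$ otherwise.
Applying the first paragraph to $\one+\varepsilon_k\zeta$, we get
$\varepsilon_k\zeta_i\ge-1+\kappa$ on $[T_1-H,T_1]$ whenever $\psi_i^k>0$. Put
$\xi=\frac\kappa2\sum_k\varepsilon_k\psi^k$. If all roots reaching $i$ have the
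same sign $\varepsilon$, then $\varepsilon\xi_i=\kappa/2$ and
$\varepsilon\zeta_i\in[-1+\kappa,1]$. Otherwise $|\xi_i|\le\kappa/2$ and
$|\zeta_i|\le1-\kappa$. In both cases $|\zeta_i-\xi_i|\le1-\kappa/2$. Thus
$D(T_1)\le(1-\kappa/2)D(0)$, and we iterate.
\end{proof}

\section{Proof of Theorem \ref{main}}

For a vector or matrix function $y$, define row by row
\[
U_t[y]_i=\sum_{j\ne i}b_{ij}(t)\bigl(y_j(t)-y_j(t-\tau_{ij}(t))\bigr),\qquad
\mathcal Py(t)=\dot y(t)+L(t)y(t)+U_t[y].
\]
System \eqref{sys} reads $\mathcal Px=g$, and $\mathcal P(t\one)=m(t)$. If $y$
is $\ell$-Lipschitz between the times $t-\tau_{ij}(t)$ and $t$, then
$\|U_t[y]\|\le\bar m\ell$. Since $t-\tau_{ij}(t)\to\infty$, it follows that
\begin{equation}\label{U}
\dot y(t)\to0\quad\Longrightarrow\quad U_t[y]\to0 .
\end{equation}
We prove (a)$\Rightarrow$(c), (c)$\Rightarrow$(b), (b)$\Rightarrow$(c) and
(c)$\Rightarrow$(a).

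\subsection{(a) implies (c)}

Let the $k$th column of $X(t)$ be a solution with $g=e_k$. Then
$\mathcal PX=I$ and $\dot X\to\one w_\infty^T$ for some vector $w_\infty$.
Applying \eqref{U} to $X-t\one w_\infty^T$ gives
$L(t)X(t)+m(t)w_\infty^T\to I$. The matrix
$Z=X-\one e_1^TX+\one w_\infty^T$ has first row $w_\infty^T$, and it satisfies
$\dot Z\to0$ and $MZ=LX+mw_\infty^T\to I$.

\subsection{(c) implies (b)}

Let $w_\infty^T$ be the first row of $Z$, and put $J=MZ$. As $J\to I$, the
matrix $M(t)$ is invertible for large $t$, with $M^{-1}=ZJ^{-1}$. Hence
$\mathscr G(t)$ is QSC, and
\begin{equation}\label{conseq}
w(t)\to w_\infty,\qquad\|M(t)^{-1}\|=o(t).
\end{equation}
The first row of $Z(s)-Z(t)$ is zero, so
\[
M(t)M(s)^{-1}-I=\bigl[J(t)-J(s)+L(t)(Z(s)-Z(t))\bigr]J(s)^{-1}.
\]
By F1,
$\Delta(t,s)\le\bigl(\|J(t)-J(s)\|+2\sup_{[s,t]}\|\dot Z\|\bigr)\|J(s)^{-1}\|$,
which proves \eqref{crit}. We also note that
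$\|M(t)-M(s)\|\le\|I+(t-s)L(t)\|\,\Delta(t,s)\,\|M(s)\|$. With \eqref{ML}, this
shows that
\begin{equation}\label{slow}
L(t)\text{ and }m(t)\text{ are slowly oscillating.}
\end{equation}

\subsection{(b) implies (c)}

Write $P=M^{-1}$. For large $s\le t$, put $h=t-s$, $G=M(t)P(s)-I$ and
$F=(I+hL(t))^{-1}G$, so that $\|F\|=\Delta(t,s)$. Since $w(t)^TL(t)=0$,
\[
w(t)^TF=w(t)^TG=w(s)^T-w(t)^T .
\]
By \eqref{crit}, $w(t)$ converges to a limit $w_\infty$. From \eqref{ML} and
the definition of $M$ we also get
\begin{equation}\label{ident}
L(t)=(I+G)L(s),\qquad L(t)\bigl(P(t)-P(s)\bigr)=-G+m(t)w(t)^TF .
\end{equation}

For a large $t_0$, let $Y$ solve the ordinary differential equation
\[
\dot Y(s)=V(s):=L(s)\bigl(P(s)-Y(s)\bigr),\qquad Y(t_0)=P(t_0).
\]
The matrix $LP=I-mw^T$ is bounded and measurable, so $Y$ exists and $V$ is
locally bounded. We claim that $V\to0$. Fix $t>t_1\ge t_0$, abbreviate
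$L=L(t)$, and put
\[
\Psi(s)=e^{-(t-s)L}L\bigl(P(t)-Y(s)\bigr),\qquad t_1\le s\le t .
\]
Then $\Psi(t)=V(t)$. By \eqref{ident} and $G=(I+hL)F$, for a.e.\ $s$,
\begin{align*}
\Psi'(s)&=Le^{-hL}\bigl[L(P(t)-Y(s))-V(s)\bigr]\\
&=Le^{-hL}\bigl[(I+hL)F\,(V(s)-I)+m(t)w(t)^TF\bigr].
\end{align*}
With $h$ and $F$ evaluated at $s=t_1$, we also have
\[
\Psi(t_1)=e^{-hL}\bigl[m(t)w(t)^T-I-hL\bigr]F
+Le^{-hL}\bigl(P(t_1)-Y(t_1)\bigr).
\]
Let $\epsilon(t_1)=\sup\{\Delta(t',s):t'\ge s\ge t_1\}$. Integrating $\Psi'$
and using \eqref{kernel}, we find
\begin{equation}\label{Vbound}
\|V(t)\|\le C\epsilon(t_1)\Bigl(1+\sup_{[t_1,t]}\|V\|\Bigr)
+\frac{C\,\|P(t_1)-Y(t_1)\|}{t-t_1},
\end{equation}
where $C$ depends only on $N$ and $\bar m$. Choose $t_0$ with
$C\epsilon(t_0)\le1/2$. For $t_1=t_0$ the last term vanishes, and
\eqref{Vbound} gives $\|V\|\le1$ on $[t_0,\infty)$. For arbitrary $t_1$ it then
gives $\limsup_{t\to\infty}\|V(t)\|\le2C\epsilon(t_1)$, which proves the claim.

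Finally, $Z=Y-\one e_1^TY+\one w_\infty^T$ has a constant first row,
$\dot Z\to0$, and $MZ=I-V+m(w_\infty-w)^T\to I$.

\subsection{(c) implies (a) and formula (\ref{value})}

Extend $Z$ to $[-\tau_0,\infty)$ by a constant. Given a solution $x$, put
$z(t)=x(t)-Z(t)g-(w_\infty^Tg)\,t\one$. By \eqref{U},
\[
\mathcal Pz=(I-MZ)g-\dot Zg-U_t[Zg]\longrightarrow0 .
\]
It suffices to show that $\dot z\to0$. Indeed, then
$\dot x\to(w_\infty^Tg)\one$, and \eqref{value} follows from \eqref{w} and
\eqref{conseq}. We argue by contradiction and pass to subsequences without
relabeling.\smallskip

\noindent\emph{Step 1: Normalization.}
If $\dot z\not\to0$, there are $t_n\to\infty$ and $\kappa_0>0$ such that
$\nu_n=\sup_{[0,t_n]}\|\dot z\|$ satisfies $\nu_n\ge\kappa_0$ and
$\|\dot z(t_n)\|\ge\kappa_0\nu_n$. This is clear if $\dot z$ is bounded.
Otherwise, since $\dot z$ is locally bounded, take $t_n\in[0,n]$ where
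$\|\dot z\|$ is at least half of its supremum on $[0,n]$.

Put $z^n=z/\nu_n$, $L_n=L(t_n)$ and $W_n=[t_n/2,t_n]$. For large $n$, all
delayed times arising from $W_n$ lie in $[0,t_n]$, where $z^n$ is
$1$-Lipschitz. Uniformly on $W_n$ we have $\mathcal Pz^n\to0$, and therefore
$L(s)z^n(s)$ is bounded.\smallskip

\noindent\emph{Step 2: Transport of vectors.}
Let $s_n\in W_n$, and let $\xi_n$ be vectors such that $L(s_n)\xi_n$ is
bounded. Define the \emph{transport of $\xi_n$ from $s_n$} by
\[
\hat\xi_n(s)=\xi_n+\bigl(Z(s)-Z(s_n)\bigr)p_n,\qquad
p_n=J(s_n)^{-1}L(s_n)\xi_n .
\]
The $p_n$ are bounded, so these functions are uniformly Lipschitz. By
\eqref{ML}, $Z(s_n)p_n=\xi_n-(\xi_n)_1\one$. Thus
$\hat\xi_n(s)=Z(s)p_n+(\xi_n)_1\one$, and the first entry of $Z(s)p_n$ is zero
for all $s$. Consequently $L(s)\hat\xi_n(s)=J(s)p_n$. Using \eqref{U}, we
obtain, uniformly on $W_n$,
\begin{equation}\label{transport}
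\tfrac{d}{ds}\hat\xi_n(s)=o(1),\qquad
L(s)\hat\xi_n(s)=L(s_n)\xi_n+o(1),\qquad
\mathcal P\hat\xi_n(s)=L(s_n)\xi_n+o(1).
\end{equation}

\noindent\emph{Step 3: Choice of a time scale.}
Label the $N-1$ nonzero eigenvalues of $L_n$, which are bounded. We may assume
that their moduli, and all ratios of their moduli, converge in $[0,\infty]$.
Put two eigenvalues in the same \emph{group} if this ratio has a finite
positive limit. One group is \emph{slower} than another if its moduli are of
smaller order. For large $n$ the discs of different groups are disjoint, so
Lemma \ref{calc} applies to functions defined separately on each group. In
particular, the spectral projectors of the groups are bounded.

The bounded vector $r_n=L_nz^n(t_n)$ is the sum of its projections on the
groups, and we may assume that each projection converges. There are two cases.
\begin{itemize}
\item[A.] The projection tends to zero for every group whose eigenvalues tend
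to zero. We set $h_n=1$.
\item[B.] Otherwise, we take the slowest group whose projection has a nonzero
limit, and set $h_n=1/|\lambda_n|$ for an eigenvalue $\lambda_n$ of this group.
Then $h_n\to\infty$, and $h_n=o(t_n)$ by \eqref{Minv} and \eqref{conseq}.
\end{itemize}
In both cases, let $\xi_n$ be the spectral projection of $z^n(t_n)$ on
$\ker L_n$ and on the groups with $h_n|\lambda|\to0$. Then $L_n\xi_n\to0$.
Moreover, $z^n(t_n)-\xi_n=\varphi(L_n)r_n$, where $\varphi(\mu)=1/\mu$ on the
remaining groups and $\varphi=0$ elsewhere. This vector is $O(h_n)$ by Lemma
\ref{calc}.

Let $y^n=z^n-\hat\xi_n$, with the transport taken from $t_n$. These functions
are uniformly Lipschitz on $[0,t_n]$, the vectors $L(s)y^n(s)$ are bounded on
$W_n$, and
\begin{equation}\label{yn}
\sup_{W_n}\|\mathcal Py^n\|\to0,\qquad\|y^n(t_n)\|=O(h_n),\qquad
\liminf_n\|\dot y^n(t_n)\|\ge\kappa_0 .
\end{equation}
For each $T$, the interval $[t_n-Th_n,t_n]$ lies in $W_n$ when $n$ is
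large.\smallskip

\noindent\emph{Step 4: Case A is impossible.}
We may assume that $L_n\to\bar L$, a Laplacian with weights $\bar b_{ij}$. Fix
$T$. By \eqref{slow}, $b_{ij}(s)\to\bar b_{ij}$ uniformly on $[t_n-T,t_n]$.
Choose $H$, independently of $T$, with $H\ge2\bar m/\bar b_{ij}$ whenever
$\bar b_{ij}>0$. For large $n$, the delays of these links are at most $H$ on
the interval. If $\bar b_{ij}=0$, then $b_{ij}\tau_{ij}\to0$ uniformly there,
because $b_{ij}\tau_{ij}\le\max\{b_{ij}H',\chi(H')\}$ for every $H'$.

By \eqref{yn}, $\|y^n\|\le C(1+T)$ on $[t_n-T-H,t_n]$, with $C$ independent of
$T$. Together with the Lipschitz bound, this shows that the coupling terms of
the links with $\bar b_{ij}=0$ tend to zero. Hence $y^n$ satisfies
\eqref{frozen} at every point of $[t_n-T,t_n]$, with $\theta_i=1$, up to a
forcing term that tends to zero uniformly. Let $D_n$ be the quantity $D(t_n)$
of Lemma \ref{contr} for $y^n$. That lemma and F4 give
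$\limsup_nD_n\le C'(1+T)e^{-\beta_0T}$. As $T$ is arbitrary, $D_n\to0$. The
right-hand side of \eqref{frozen} at time $t_n$ is $O(D_n)$, so
$\dot y^n(t_n)\to0$. This contradicts \eqref{yn}.\smallskip

\noindent\emph{Step 5: The limit network in Case B.}
Let $\Pi_n$ be the spectral projector on $\ker L_n$ and on the groups with
$h_n|\lambda|$ bounded. By Lemma \ref{calc}, we may assume that $\Pi_n\to\Pi$
and $h_nL_n\Pi_n\to A$. Then $\Pi^2=\Pi$ and $A=\Pi A=A\Pi$. On the other
groups $h_n|\lambda|\to\infty$, so the same lemma gives
$e^{-\sigma h_nL_n}(I-\Pi_n)\to0$ for $\sigma>0$. Therefore
$e^{-\sigma h_nL_n}\to e^{-\sigma A}\Pi$. This limit is stochastic, and letting
$\sigma\to0$ shows that $\Pi$ is stochastic too.

Apply F2 to the Laplacian $I-\Pi$, whose kernel $S$ is the range of $\Pi$. Let
$\psi^1,\dots,\psi^R$ be the resulting basis, and let
$\mathcal I_k=\{i:\psi^k_i=1\}$, a nonempty set. The $k$th coordinate $u_{(k)}$
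of a vector $u\in S$ equals $u_i$ for every $i\in\mathcal I_k$. So $u$ is
nonnegative exactly when its coordinates are. It follows that
$e^{-\sigma A}|_S$ is stochastic in this basis for all $\sigma>0$. Hence the
matrix $\bar L$ of $A|_S$ is a Laplacian.

By \eqref{yn} and the Arzel\`a--Ascoli theorem, we may assume that
\[
h_n^{-1}y^n(t_n+h_n\sigma)\longrightarrow\zeta(\sigma)
\]
locally uniformly on $(-\infty,0]$, where $\zeta$ is Lipschitz. We check that
\begin{equation}\label{zeta}
\zeta(\sigma)\in S\quad\text{for all }\sigma\le0,\qquad A\zeta(0)\ne0 .
\end{equation}
Let $s_n=t_n+h_n\sigma$, and let $u_n$ be the value at $t_n$ of the transport
of $y^n(s_n)$ from $s_n$. By \eqref{transport}, $u_n/h_n\to\zeta(\sigma)$ and
$L_nu_n$ is bounded. Lemma \ref{calc}, with $\varphi(\mu)=1/\mu$ on the groups
with $h_n|\lambda|\to\infty$, gives $(I-\Pi_n)u_n=o(h_n)$. Thus
$\zeta(\sigma)\in S$. Next,
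$A\zeta(0)=\lim\Pi_n(r_n-L_n\xi_n)$ is the limit of the projection of $r_n$ on
the chosen group, which is not zero.\smallskip

\noindent\emph{Step 6: The limit equation in Case B.}
Let $\sigma_0<0$ be a point where $\zeta$ is differentiable. Fix $k$ and put
$v=\dot\zeta_{(k)}(\sigma_0)$. We claim that
\begin{equation}\label{incl}
\min\{v,\bar mv\}\le-\bigl(A\zeta(\sigma_0)\bigr)_{(k)}\le\max\{v,\bar mv\}.
\end{equation}
Suppose that the first inequality fails. Then there are $\beta<v$ and
$\epsilon>0$ such that the vector
$u=\zeta(\sigma_0)+\epsilon(\one-\psi^k)\in S$ satisfies
\begin{equation}\label{strict}
(Au)_{(k)}+\min\{\beta,\bar m\beta\}>0 .
\end{equation}
Since $L_n(h_n\Pi_nu)\to Au$, we can form the transport $\hat u_n$ of
$h_n\Pi_nu$ from $t_n$. With $s_n=t_n+h_n\sigma_0$, set
\[
d^n(s)=y^n(s)-\hat u_n(s)-\beta(s-s_n)\one .
\]
By \eqref{transport} and \eqref{yn}, $\mathcal Pd^n=-Au-\beta m(s)+o(1)$ on
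$W_n$, and locally uniformly
\[
h_n^{-1}d^n(t_n+h_n\sigma)\longrightarrow
d(\sigma)=\zeta(\sigma)-\zeta(\sigma_0)-\epsilon(\one-\psi^k)
-\beta(\sigma-\sigma_0)\one .
\]
The vector $d(\sigma_0)$ is zero on $\mathcal I_k$ and negative elsewhere. As
$\beta<v$, there is $\delta\in(0,-\sigma_0)$ such that $d_j<0$ on
$[\sigma_0,\sigma_0+\delta]$ for $j\notin\mathcal I_k$, and
$d_i(\sigma_0+\delta)>0$ for $i\in\mathcal I_k$.

Replace by zero every delay larger than $\sqrt{h_n}$. The $d^n$ are uniformly
Lipschitz on $[0,t_n]$, so this changes $\mathcal Pd^n$ on $W_n$ by
$O(\chi(\sqrt{h_n}))=o(1)$. By \eqref{strict}, the entries of the modified
$\mathcal Pd^n$ indexed by $\mathcal I_k$ are negative on $W_n$ for large $n$.
We apply F4 on $[s_n,s_n+\delta h_n]$, with $\mathcal I=\mathcal I_k$ and
$H=\sqrt{h_n}$. The entries of $d^n$ outside $\mathcal I_k$ are negative on
this interval, and all entries are at most $o(h_n)$ on $[s_n-\sqrt{h_n},s_n]$.
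Hence $d^n_i(s_n+\delta h_n)\le o(h_n)$, which contradicts
$d_i(\sigma_0+\delta)>0$. This proves the first inequality in \eqref{incl}. The
same argument for $-y^n$ proves the second.

By \eqref{incl}, the coordinates of $\zeta$ satisfy
$\dot\zeta_{(k)}=-\theta_k(\sigma)(A\zeta)_{(k)}$ a.e., with measurable
$\theta_k\in[1/\bar m,1]$; where $(A\zeta)_{(k)}=0$ we take $\theta_k=1$. This
is \eqref{frozen} for $\bar L$, with $H=0$. Since $\zeta$ is Lipschitz, Lemma
\ref{contr} on $[-T,0]$ gives $\|A\zeta(0)\|\le C(1+T)e^{-\beta_0T}$ for every
$T$. Thus $A\zeta(0)=0$, contrary to \eqref{zeta}. Both cases are impossible,
and the theorem is proved.\qed

\section{Proof of Corollary \ref{cor}}

\emph{Part 1.} Necessity follows from \eqref{conseq} and \eqref{slow}. For
sufficiency, the hypothesis on the edges keeps $M(t)$, for large $t$, in a
compact set of invertible matrices. Hence $P=M^{-1}$ is bounded and slowly
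oscillating, and its first row tends to some $w_\infty^T$. The average
$\bar P(t)=\int_t^{t+1}P(s)\,ds$ satisfies $\bar P-P\to0$, and its derivative
$P(t+1)-P(t)$ tends to zero. So $Z=\bar P-\one e_1^T\bar P+\one w_\infty^T$
satisfies (c).\smallskip

\noindent\emph{Part 2.} The bound $b_{ij}\tau_{ij}\le\max\{b_{ij}H,\chi(H)\}$
shows that $m(t)\to\one$. Since $MZ=LZ+mw_\infty^T$, statement (c) holds if and
only if it holds with all delays equal to zero. In that case write
$L(t)=\alpha(t)\bar L$. Then $L(s)M(s)^{-1}=I-\one\pi^T$, and
\[
\Delta(t,s)=\Bigl|\frac{\alpha(t)}{\alpha(s)}-1\Bigr|\;
\bigl\|(I+(t-s)\alpha(t)\bar L)^{-1}(I-\one\pi^T)\bigr\| .
\]
On the range of $I-\one\pi^T$, the spectrum of $\bar L$ lies in the open right
half-plane. The last norm therefore lies between two positive constant
multiples of $1/(1+(t-s)\alpha(t))$, and \eqref{crit} becomes \eqref{neglect}.
The value of $\omega^\star$ follows from \eqref{value} and
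$m(t)\to\one$.\smallskip

\noindent\emph{Part 3.} The matrix-forest theorem \cite{CA} states that
$\det(\mu I+L)=\sum_k\Phi_k\mu^k$, where $\Phi_k$ is the sum, over the spanning
forests with $k$ trees, of the products of their weights $b_{ij}$. Hence
$\sum_{\lambda\ne0}1/\lambda=\Phi_2/\Phi_1$, which has exact order
$t^{\Theta_1-\Theta_2}$, where $\Theta_1\ge\Theta_2$. By F3 this sum is
comparable to $1/\lambda_*$. By \eqref{Minv}, $\|M(t)^{-1}\|$ has the same
order. Thus \eqref{conseq} shows that \eqref{forest} is necessary.

Conversely, each entry of $P=M^{-1}$ is a quotient of finite linear
combinations of real powers of $1+t$. Unless it is identically zero, it is
asymptotic to a nonzero multiple of some $t^\beta$, with derivative
$O(t^{\beta-1})$. Under \eqref{forest} we have $\beta<1$, so $\dot P\to0$. The
entries of the first row $w(t)^T$ are bounded, so they converge, say to
$w_\infty^T$. Then $Z=P-\one(w-w_\infty)^T$ satisfies (c).\qed

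\end{document}
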